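\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qM}{\hat q_{\mathrm{MHB}}}
\newcommand{\kopt}{k_{\mathrm{opt}}}

\begin{document}

\title{{\huge Threshold Selection for Prediction\\ Beyond the Sample Maximum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We ask how the threshold should be chosen if the next observation may exceed an estimated high quantile with probability at most $p$, and the estimate is to be as small as possible. We assume that $\log X$ has an increasing hazard rate. A parameter-free relative of the inverse Hill statistic of Schneider, Krajina and Krivobokova gives a bound that keeps its level on this class for every sample size $n$ and every $p$.\\
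For heavy tails with $\E|\log X|<\infty$ and levels $p\le 1/n$ with $\log(1/p)=o(n)$, we compare its expected logarithmic excess over the true quantile with the smallest excess $\Delta^*$ of any valid bound, including bounds tailored to the true distribution. No second order condition is needed. The ratio tends to one whenever $\Delta^*/\log n\to\infty$. This follows from an oracle inequality whose remainder has the order $\sqrt{\Delta^*\log n}$, up to a boundary term that is negligible for $p\le n^{-2}$, and this order cannot be improved. Under a second order condition with $\rho<0$ we find the exact asymptotics of $\Delta^*$. In Hall's model the optimum is attained by a data-driven bound. Its sample fraction is that of the inverse Hill statistic, with the constant $4$ replaced by the logarithmic extrapolation distance.
\end{abstract}

\paragraph{AMS 2010 Subject Classification:}
Primary 62G32; secondary 62G15, 62G20, 62G30

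\paragraph{Keywords:} Extreme value statistics, prediction bounds, high quantiles, Hill estimator, increasing hazard rate, oracle inequality

\section{Introduction}

The height of a dike and the capital reserve of a bank are derived from estimates of quantiles outside the range of the data. Two things are expected of such a number. The next observation should exceed it with probability at most $p$, and it should not be larger than this requires. In this article we determine how the threshold of the tail model has to be chosen to meet both demands.

Let $X_1,\dots,X_n$ be positive i.i.d.\ random variables with distribution function $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$, and let $X_{n+1}$ be a further independent observation. We write $U(t):=F^{\leftarrow}(1-1/t)$ and $q(p):=U(1/p)$. If $F$ lies in the Fr\'echet domain of attraction with index $\gamma>0$, the standard estimators of $\gamma$ and $q(p)$ \citep{Hill,Weissman} are
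\begin{equation*}
\hat\gamma_k:=\frac1k\sum_{j=1}^k Z_j\quad\text{and}\quad X_{(n-k,n)}\Big(\frac{k}{np}\Big)^{\hat\gamma_k},\qquad\text{where } Z_j:=j\log\frac{X_{(n-j+1,n)}}{X_{(n-j,n)}}.
\end{equation*}
Both depend on the sample fraction $k$. We are interested in statistics $\tilde q=\tilde q(X_1,\dots,X_n)$ with
\begin{equation}\label{E:valid}
\PP(X_{n+1}>\tilde q)\le p .
\end{equation}
The sample maximum achieves this for $p=1/(n+1)$. For much smaller $p$ the domain of attraction alone is not enough. Indeed, suppose that $\tilde q$ is finite under $F$, and mix $F$ with a rescaled copy of itself that has weight $1/(n+1)$ and lies far to the right. The mixture has the same index, but its exceedance probability is at least $1/(\mathrm e(n+1))$.

We therefore use a shape constraint. Let $\M$ be the class of all distributions for which
\begin{equation*}
\psi(s):=\log U(\mathrm e^s),\qquad s>0,
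\end{equation*}
is concave and strictly increasing. This means that $\log X$ is continuously distributed with a non-decreasing hazard rate. With $\psi'$ denoting the right derivative, put
\begin{equation*}
\gamma:=\lim_{s\to\infty}\psi'(s),\qquad A(t):=\psi'(\log t)-\gamma .
\end{equation*}
The function $A$ decreases to zero, possibly very slowly or irregularly. Let $\M_+$ consist of those $F\in\M$ with $\gamma>0$ and $\E|\log X|<\infty$. These distributions are heavy-tailed with index $\gamma$, and the bias of $\hat\gamma_k$ is non-negative and non-decreasing in $k$. The class $\M_+$ contains the Fr\'echet, Burr and heavy-tailed generalized Pareto distributions, the absolute values of Student-t variables, and the Loggamma distributions with shape parameter at least one. Distributions with a negative bias are not covered.\\

Threshold selection has mostly been studied for the estimation of $\gamma$; see \citet{Belzile} for a review. \citet{HallWelsh}, \citet{DreesK} and \citet{Danielsson} estimate the sample fraction $\kopt$ that minimizes the asymptotic mean square error of $\hat\gamma_k$. In Hall's model $A(t)\sim ct^\rho$, $\rho<0$, it has the order $n^{-2\rho/(1-2\rho)}$. Adaptive rules with finite sample error bounds are given by \citet{Carpentier}, \citet{Boucheron} and \citet{Lederer}. These results do not address (\ref{E:valid}).

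\citet{SKK} propose to minimize the inverse Hill statistic $\mathrm{IHS}(k)=(4-k)/(2k\hat\gamma_k)$, which is designed for a positive and increasing bias. They show that it targets
\begin{equation}\label{E:kIHS}
k_{\mathrm{IHS}}\approx\Big(\frac{4\gamma(1-\rho)}{-\rho c}\Big)^{1/(1-\rho)}n^{-\rho/(1-\rho)} .
\end{equation}
This is of smaller order than $\kopt$ and hence suboptimal for $\gamma$, and yet a smoothed version does very well for high quantiles in their simulations. The same power of $n$ occurs in the work of \citet{ChengPeng} on the coverage of confidence intervals for $\gamma$. Our starting point is the question whether (\ref{E:kIHS}) is optimal for some problem about quantiles.

Requirement (\ref{E:valid}) can be met exactly in parametric models such as the Pareto family \citep{Gerrard}. For Pareto-type tails, \citet{HPT} study the asymptotic coverage of prediction intervals. \citet{Pasche} extend conformal prediction beyond the sample maximum by a generalized Pareto fit above a given threshold, and their guarantee rests on the coverage of an approximate confidence interval. \citet{Gosgens} prove a large deviation optimality result for conservative estimation of the tail index with given $k$, and leave the choice of $k$ open. Under an increasing hazard rate, conservative tolerance limits from fixed linear combinations of order statistics go back to \citet{Hanson} and \citet{Barlow}. To our knowledge, it has not been determined how small a bound with (\ref{E:valid}) can be, or whether the optimum can be reached from the data.\\

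We answer these two questions for $F\in\M_+$ and levels $p\le1/n$ with $\log(1/p)=o(n)$. In Section \ref{S:MHB} we turn IHS into a parameter-free bound that satisfies (\ref{E:valid}) on $\M$ for all $n\ge2$ and all $p$. Our main result, Theorem \ref{T:oracle}, compares it with the smallest bound that is valid on $\M$, chosen with knowledge of $F$. The leading constant is arbitrarily close to one, no second order condition is imposed, and by Theorem \ref{T:price} the order of the remainder cannot be reduced. In Section \ref{S:rho} we compute the optimum under a second order condition with $\rho<0$. This leads back to formula (\ref{E:kIHS}), and in Hall's model we attain the optimum without the remainder. Auxiliary results and the longer proofs are collected in Appendix \ref{S:proofs}.

\section{MHB -- The minimum Hill bound}\label{S:MHB}

By a \emph{bound} we mean a statistic $\tilde q\le\infty$ that is at least as large as the sample median $X_{(\lceil n/2\rceil,n)}$. This convention excludes rules that make $\E\log\tilde q=-\infty$ by returning zero with a tiny probability. A bound is \emph{valid} if (\ref{E:valid}) holds for every distribution in $\M$.

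We extrapolate from the $i$-th largest observation, $1\le i\le n/2$, which we call the anchor. Let $\kappa_i,\dots,\kappa_{n-1}\ge0$ be weights with sum one, and let $\kappa_n:=0$. For $t\ge0$ and $\lambda\ge1$ define
\begin{equation*}
\hat q(i,\kappa,t):=X_{(n-i+1,n)}\exp\Big(t\sum_{j=i}^{n-1}\kappa_jZ_j\Big),\qquad
\Pi(\lambda,t):=\prod_{j=i}^n\Big(1+\frac\lambda j+\lambda t\kappa_j\Big)^{-1}.
\end{equation*}
The \emph{linear bound} with anchor $i$ and weights $\kappa$ uses the smallest $t\ge0$ with $\Pi(1,t)\le p$.

To see the connection with IHS, take $i=1$ and equal weights on $j\le k$. If the terms $1/j$ are replaced by their total contribution $\log n$, then $t\approx k(\mathrm e^{L/k}-1)\approx L/(1-L/(2k))$ with $L=\log(1/(np))$. The smallest of these bounds is thus found by minimizing roughly $\hat\gamma_k/(1-L/(2k))$. Minimizing IHS is the same as minimizing $\hat\gamma_k/(1-4/k)$ over $k>4$. This suggests letting the level determine the constant in IHS.

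Two further changes are needed. The minimization has to be paid for in $t$, and a single Hill estimator is not flexible enough to give the optimal constant. We use averages of Hill estimators, as \citet{ResnickS} and \citet{SKK} do for other purposes. A \emph{candidate} is a tuple of integers $\alpha=(i;k_1,\dots,k_M)$ with $1\le M\le n$, $1\le i\le n/2$ and $i\le k_m\le n-1$. Its weights are
\begin{equation*}
\kappa^\alpha_j:=\frac1M\sum_{m=1}^M\frac{\mathbf 1\{i\le j\le k_m\}}{k_m-i+1}.
\end{equation*}
Let $\bar p:=np/(n+1)$, and let $t_\alpha$ be the smallest $t\ge0$ such that, for this anchor and these weights,
\begin{equation}\label{E:talpha}
\min_{\lambda\ge1}\ \bar p^{\,-\lambda}\,\Pi(\lambda,t)\le n^{-M-3}.
\end{equation}
The numbers $t_\alpha$ are finite and depend only on $\alpha$, $n$ and $p$. The \emph{minimum Hill bound} is
\begin{equation*}
\qM:=\min_\alpha\ \hat q(i,\kappa^\alpha,t_\alpha),
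\end{equation*}
and the minimizing candidate specifies the selected thresholds. Taking a minimum of upper bounds is a familiar device under shape constraints \citep{Duembgen}. The comparison with the exponential distribution in the next proof is that of \citet{Hanson} and \citet{Barlow}.

\begin{thm}\label{T:valid}
For every $n\ge2$ and $p\in(0,1)$, all linear bounds and the bound $\qM$ are valid.
\end{thm}

\begin{proof}
Let $F\in\M$. We may write $\log X_l=\psi(E_l)$ with independent standard exponential variables $E_1,\dots,E_{n+1}$. Let $S_1>\dots>S_n$ be the ordered values of $E_1,\dots,E_n$, and $S_{n+1}:=0$. By R\'enyi's representation, the variables $e_j:=j(S_j-S_{j+1})$ are again independent and standard exponential. Concavity gives $Z_j\ge\psi'(S_i)e_j$ for $j\ge i$, and therefore
\begin{equation*}
\log\hat q(i,\kappa,t)\ge\psi(S_i)+\psi'(S_i)\,t\sum_j\kappa_je_j\ge\psi(T^\circ),\qquad T^\circ:=\sum_{j=i}^n\Big(\frac1j+t\kappa_j\Big)e_j .
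\end{equation*}
Since $\E\,\mathrm e^{-\lambda T^\circ}=\Pi(\lambda,t)$, the exceedance probability is at most $\PP(E_{n+1}>T^\circ)=\Pi(1,t)$. This settles the linear bounds.

For a candidate $\alpha$ put $\xi_\alpha:=\exp(-T^\circ_\alpha)/\bar p$, and let $\lambda_\alpha$ attain the minimum in (\ref{E:talpha}). We have $\max_\alpha\xi_\alpha\le1+\sum_\alpha\xi_\alpha^{\lambda_\alpha}$, and there are at most $n^{M+1}$ candidates for each $M$. Hence
\begin{equation*}
\PP(X_{n+1}>\qM)\le\bar p\ \E\max_\alpha\xi_\alpha\le\bar p\Big(1+\sum_{M=1}^nn^{M+1}n^{-M-3}\Big)=p .\qedhere
\end{equation*}
\end{proof}

If $\psi$ is concave only on $[s_0,\infty)$ and the candidates are restricted to $k_m\le k_{\max}$, the same proof gives the level $p+\PP(S_{k_{\max}+1}<s_0)$. The additional term is exponentially small in $n$ when $k_{\max}=o(n)$.

\subsection{Theoretical analysis of MHB}\label{S:theory}

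From now on $F\in\M_+$ is fixed, and the level $p=p_n$ satisfies
\begin{equation}\label{E:level}
p\le1/n,\qquad \log(1/p)=o(n).
\end{equation}
We measure a bound by its \emph{excess} over the true quantile, and we compare it with the best valid bound:
\begin{equation*}
\Delta(\tilde q):=\E_F\log\frac{\tilde q}{q(p)},\qquad \Delta^*:=\inf\{\Delta(\tilde q):\ \tilde q\text{ valid}\}.
\end{equation*}
The infimum is taken for each $F$ separately. The competitors may thus depend on $F$, and they need not be linear or equivariant. A benchmark of this type is used by \citet{CLX} for confidence intervals in regression.

The order of $\Delta^*$ results from balancing a bias term against a variance term. For $np\le x<n$ let
\begin{equation*}
L(x):=\log\frac x{np},\qquad B(x):=\int_{np}^x\big(A(n/x)-A(n/y)\big)\frac{\dd y}y,\qquad V(x):=\frac{L(x)^2}x .
\end{equation*}
Here $L(x)$ is the logarithmic extrapolation distance, and $B(x)$ is the amount by which the tangent to $\psi$ at $\log(n/x)$ overshoots $\log q(p)$. The function $B$ is non-decreasing, and $V$ is decreasing for $x\ge8$. We define
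\begin{equation*}
k_p:=\sup\{x\in[8,n/2]:\ B(x)\le V(x)\},\qquad \delta_n:=np\,A\big(1/(3p)\big)^2 .
\end{equation*}

\begin{thm}\label{T:order}
Let $F\in\M_+$ and assume (\ref{E:level}). There are constants $c,C>0$, depending only on $F$, such that for all large $n$
\begin{equation*}
c\,V(k_p)-C\delta_n\ \le\ \Delta^*\ \le\ C\,V(k_p).
\end{equation*}
\end{thm}

The variance is balanced here against the bias itself, whereas $\kopt$ balances it against the squared bias. The boundary term $\delta_n$ accounts for changes of $\psi'$ near and beyond the target quantile, and it always tends to zero. We put
\begin{equation*}
\bar\Delta:=\max(\Delta^*,0)+\delta_n .
\end{equation*}
Since $V(k_p)\ge1/n$, Theorem \ref{T:order} shows that $\bar\Delta\sim\Delta^*$ if $p\le n^{-2}$. The same is true if $\liminf\Delta^*>0$, and under the assumptions of Section \ref{S:rho}.

\begin{thm}\label{T:oracle}
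Let $F\in\M_+$ and assume (\ref{E:level}). For every $\varepsilon>0$ there is a constant $C$, depending only on $F$ and $\varepsilon$, such that for all large $n$
\begin{equation}\label{E:oracle}
\Delta(\qM)\ \le\ (1+\varepsilon)\bar\Delta+C\sqrt{\bar\Delta\log n}.
\end{equation}
In particular, $\Delta(\qM)/\Delta^*\to1$ whenever $\Delta^*/\log n\to\infty$.
\end{thm}

When $\Delta^*$ is large compared with $\log n$, knowledge of $F$ is therefore of no value to first order. When $\bar\Delta$ is small, the second term in (\ref{E:oracle}) dominates. The next result shows that every method has such a term.

\begin{thm}\label{T:price}
Let $p\le1/n$ and $\log(1/p)=O(\log n)$. For every sequence $\tilde q_n$ of valid bounds there are $F\in\M_+$, $c>0$ and a subsequence along which
\begin{equation*}
0<\bar\Delta\to0\qquad\text{and}\qquad\Delta(\tilde q_n)\ge c\sqrt{\bar\Delta\log n}.
\end{equation*}
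\end{thm}

Theorems \ref{T:order} to \ref{T:price} are proved in Appendix \ref{S:proofs}. The proof of Theorem \ref{T:oracle} uses only $M=1$ and one further value of $M$ that depends on $\varepsilon$. One may therefore cap $M$ by any sequence tending to infinity. With $M=1$ alone there are fewer than $n^2$ candidates, and (\ref{E:oracle}) holds with a constant in place of $1+\varepsilon$. We have not optimized the union bound in (\ref{E:talpha}), and we make no claim about the size of $\qM$ in small samples.

\section{The optimal sample fraction if $\rho<0$}\label{S:rho}

We now assume that $A$ is regularly varying with index $\rho<0$. This is the von Mises form of the second order condition, see \citet{deHaan}. Define
\begin{equation}\label{E:kstar}
k^*:=\inf\Big\{x\ge8:\ x\,A(n/x)\ge\frac{1-\rho}{-\rho}\,\gamma L(x)\Big\},\qquad L^*:=L(k^*).
\end{equation}

\begin{thm}\label{T:sharp}
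Let $F\in\M_+$, let $A$ be regularly varying with index $\rho<0$, and assume (\ref{E:level}). Then
\begin{equation*}
\Delta^*\sim\bar\Delta\sim\frac{1-\rho}{1-2\rho}\,L^*A(n/k^*).
\end{equation*}
This value is attained asymptotically by the linear bound with anchor $i=\lceil k^*/L^*\rceil$ and weights $\kappa_j$ proportional to $(1-(j/k^*)^{-\rho})^+$, $j\ge i$.
\end{thm}

These weights are known from the kernel estimators of \citet{CDM}, but the sample fraction is different. If $A(t)\sim ct^\rho$, then
\begin{equation*}
k^*\sim\Big(\frac{L^*\gamma(1-\rho)}{-\rho c}\Big)^{1/(1-\rho)}n^{-\rho/(1-\rho)},
\end{equation*}
which is exactly (\ref{E:kIHS}) with $L^*$ in place of $4$. At levels $p=n^{-a}$, $a\ge1$, we have $L^*\asymp\log n$. Up to a logarithm, IHS thus targets the right sample fraction for a valid bound, while $\kopt$ is too large by a power of $n$.

In the same model Theorem \ref{T:sharp} gives
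\begin{equation*}
\Delta^*\asymp\big(L^*/\sqrt{\kopt}\big)^{(1-2\rho)/(1-\rho)} .
\end{equation*}
Hence $\Delta^*\to0$ precisely in the range $L^*=o(\sqrt{\kopt})$, which corresponds to the usual restriction on quantile extrapolation in Theorem 4.3.8 of \citet{deHaan}. The last statement of Theorem \ref{T:oracle} applies from a logarithmic factor beyond this range. In Hall's model the range itself can be covered as well, because $A$ can be estimated at low thresholds and then extrapolated.

\begin{thm}\label{T:Hall}
Assume (\ref{E:level}). There are valid bounds $\tilde q_n$, not depending on $F$, such that $\Delta(\tilde q_n)/\Delta^*\to1$ for every $F\in\M_+$ with $A(t)\sim ct^\rho$ for some $c>0$ and $\rho<0$.
\end{thm}

Both proofs, including the construction of $\tilde q_n$, are at the end of Appendix \ref{S:proofs}.

\appendix
\section{Theoretical results and proofs of Theorems \ref{T:order} to \ref{T:Hall}}\label{S:proofs}

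Throughout, $F\in\M_+$, condition (\ref{E:level}) holds and $n$ is large. The positive constants $c$ and $C$ may change from line to line. They may depend on $F$ and on fixed auxiliary parameters, but not on $n$ or $p$. We keep the notation from the proof of Theorem \ref{T:valid} and write
\begin{equation*}
\ell:=\log(1/p),\qquad H_i:=\E S_i=\sum_{j=i}^n\frac1j,\qquad L_i:=\ell-H_i,
\end{equation*}
so that $\log q(p)=\psi(\ell)$. Further, let $\beta(x):=\psi'(\log(n/x))=\gamma+A(n/x)$ for $0<x<n$, and $\beta(n):=\infty$. This function is non-decreasing. The moment condition in $\M_+$ gives
\begin{equation}\label{E:moment}
\int_0^1s\,\psi'(s)\dd s=\int_0^1\big(\psi(1)-\psi(s)\big)\dd s<\infty .
\end{equation}

\begin{lem}[Lower bound]\label{L:lower}
Let $g\ge\gamma$ be such that $k_g:=\sup\{x<n:\beta(x)\le g\}\ge1$, and let $d(x):=(g-\beta(x))^+$. Then
\begin{equation*}
\Delta^*\ge\int_{np}^nd(x)\frac{\dd x}x-\frac1{2\gamma}\int_0^nd(x)^2\dd x-\frac C{k_g},
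\end{equation*}
where $C$ does not depend on $g$.
\end{lem}

\begin{proof}
Put $s_g:=\log(n/k_g)$ and $u:=\psi(s_g)$. If $s_g=0$, then $\psi'$ is bounded and $u:=\psi(0+)$ is finite. Let $G\in\M$ be the distribution obtained by replacing $\psi(s)$ with $u+g(s-s_g)$ for $s>s_g$. At the point $\psi(s)$, $s>s_g$, the log-ratio of the densities of $\log X$ under $F$ and $G$ is
\begin{equation*}
\log\frac g{\psi'(s)}-(s-s_g)+\frac{\psi(s)-u}g .
\end{equation*}
Below $u$ the densities agree. Integrating against $\mathrm e^{-s}$, and using integration by parts for the last two terms, we obtain the Kullback--Leibler divergence
\begin{equation*}
\mathrm{KL}=\int_{s_g}^\infty\phi\big(\psi'(s)/g\big)\mathrm e^{-s}\dd s,\qquad\phi(z):=z-1-\log z .
\end{equation*}
Since $\phi(z)\le(1-z)^2/(2z)$ for $z\le1$ and $\psi'\ge\gamma$, we have $gn\,\mathrm{KL}\le(2\gamma)^{-1}\int_0^nd^2$.

Let $T=\log\tilde q$ for a valid bound $\tilde q$, and assume without loss of generality that $\E_FT<\infty$. Under $G$ we have $\PP(\log X>y)\ge\exp(-s_g-(y-u)^+/g)$ for all $y$. Validity under $G$, a change of measure and Jensen's inequality (the entropy inequality of Donsker and Varadhan) yield
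\begin{equation*}
p\ge\E_G\exp\Big(-s_g-\frac{(T-u)^+}g\Big)\ge\exp\Big(-s_g-\frac{\E_F(T-u)^+}g-n\,\mathrm{KL}\Big).
\end{equation*}
Consequently
\begin{equation*}
\Delta(\tilde q)\ge\big[u+g(\ell-s_g)-\psi(\ell)\big]-gn\,\mathrm{KL}-\E_F(u-T)^+ .
\end{equation*}
As $s_g\le\ell$, the term in brackets equals $\int_{np}^nd(x)x^{-1}\dd x$.

It remains to bound $\E_F(u-T)^+=\int_0^{s_g}\psi'(s)\PP_F(T<\psi(s))\dd s$. Validity under $F$ gives $\PP_F(T<\psi(s))\le p\mathrm e^s$. Because $\tilde q$ is at least the median, this probability is also at most $2^ns^{n/2}\le16s\,2^{-n}$ for $s\le1/16$. With (\ref{E:moment}) and $2^{-n}\le p$ we get $\E_F(u-T)^+\le Cp\mathrm e^{s_g}\le C/k_g$.
\end{proof}

\begin{lem}[Means of the spacings]\label{L:mean}
Let $\mu_j:=\E Z_j$ and fix $\eta\in(0,1)$. If $0<x<n$ and $j\le(1-\eta)x$, then $\mu_j\le\beta(x)+C\mathrm e^{-cx}$. Moreover,
\begin{equation}\label{E:Jensen}
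\E\log\hat q(i,\kappa,t)\le\psi(H_i)+t\sum_j\kappa_j\mu_j .
\end{equation}
\end{lem}

\begin{proof}
Inequality (\ref{E:Jensen}) is Jensen's inequality for $\psi(S_i)$. Conditioning on $S_{j+1}$ and integrating by parts gives $\mu_j=\E\psi'(S_j)=\E\beta(n\mathrm e^{-S_j})$. The density of $n\mathrm e^{-S_j}$ at $y\in(x,n)$ is
\begin{align*}
\PP\big(\mathrm{Bin}(n-1,y/n)=j-1\big)&=\frac{n-1}{n-j}\Big(1-\frac yn\Big)\PP\big(\mathrm{Bin}(n-2,y/n)=j-1\big)\\
&\le C(1-y/n)\,\mathrm e^{-cy},
\end{align*}
by Chernoff's inequality and $j\le(1-\eta)y$. Hence $\mu_j\le\beta(x)+C\int_x^n\beta(y)(1-y/n)\mathrm e^{-cy}\dd y$. For $y\le n/2$ we have $\beta(y)\le\psi'(\log2)$, and (\ref{E:moment}) gives $\int_{n/2}^n\beta(y)(1-y/n)\dd y\le Cn$. The integral is thus at most $C\mathrm e^{-cx}+Cn\mathrm e^{-c\max(x,n/2)}$, which proves the claim with a smaller $c$.
\end{proof}

\begin{lem}[Size of the multiplier]\label{L:t}
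Consider either a linear bound, with $h:=0$, or a candidate, with $h:=(M+3)\log n$. Suppose that $L_i>0$, and put
\begin{equation*}
\sigma^2:=\sum_j\kappa_j^2,\qquad\Sigma:=\big(\sqrt{2/i}+L_i\sigma\big)^2,\qquad W:=\frac\Sigma2+\sqrt{2\Sigma h}+\frac1n .
\end{equation*}
If $4W\le\eta L_i$ for some $\eta\in(0,1]$, then its multiplier $t$ is at most $L_i+(1+\eta)^2W$.
\end{lem}

\begin{proof}
Let $t:=L_i+(1+\eta)^2W\le(1+\eta)L_i$. By the triangle inequality, $v:=\sum_{j=i}^n(1/j+t\kappa_j)^2\le(1+\eta)^2\Sigma$. Take $\lambda:=1+\sqrt{2h/v}$. Then
\begin{equation*}
\frac{\lambda v}2+\frac h\lambda\le\frac v2+\sqrt{2vh}\le t-L_i-\frac1n .
\end{equation*}
From $\log(1+z)\ge z-z^2/2$ we conclude that
\begin{equation*}
-\log\Pi(\lambda,t)\ge\lambda(H_i+t)-\frac{\lambda^2v}2\ge\lambda\Big(\ell+\frac1n\Big)+h\ge\lambda\log(1/\bar p)+h .
\end{equation*}
For a candidate this is (\ref{E:talpha}). For $h=0$ we have $\lambda=1$ and obtain $\Pi(1,t)\le p$.
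\end{proof}

\begin{lem}[One block of spacings]\label{L:block}
There is an absolute constant $K$ with the following property. If $x\le n/2$, $L(x)\ge K$ and $x\ge KL(x)$, then
\begin{equation*}
\Delta^*\le B(x)+CV(x).
\end{equation*}
If in addition $x\ge K\log n$, then
\begin{equation*}
\Delta(\qM)\le B(x)+C\big(V(x)+\sqrt{V(x)\log n}\big).
\end{equation*}
\end{lem}

\begin{proof}
Take $i=\lceil x/4\rceil$ and equal weights on $i\le j\le x/2$. We use these as a linear bound ($h=0$) for the first claim and as a candidate with $M=1$ ($h=4\log n$) for the second. We have $L(x)-3\le L_i\le L(x)$ and $\sigma^2\le5/x$. With an absolute constant $C_0$, it follows that
\begin{equation*}
W\le C_0\big(V(x)+\sqrt{V(x)h}\big)=C_0L(x)\big(L(x)/x+\sqrt{h/x}\big)\le L_i/4
\end{equation*}
if $K$ is large enough. Lemma \ref{L:t} gives $t\le L_i+4W\le 2L(x)$. By Lemma \ref{L:mean}, the excess is at most
\begin{equation*}
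\psi(H_i)+\beta(x)L_i-\psi(\ell)+4W\beta(x)+CL(x)\mathrm e^{-cx}.
\end{equation*}
The function $\psi$ lies below its tangent at $\log(n/x)$, so the first three terms add up to at most $B(x)$. Finally, $\beta(x)\le\psi'(\log2)$ and $L(x)\mathrm e^{-cx}\le CV(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:order}]
Write $k=k_p$. Fix $D\ge8$ and let $x=D(1+\log(1/(np)))$. Then $x=o(n)$, so that eventually $A(n/x)\le1/D\le L(x)/x$. This gives $B(x)\le A(n/x)L(x)\le V(x)$, and thus $k\ge x$. Since $D$ is arbitrary,
\begin{equation}\label{E:growth}
L(k)\to\infty\qquad\text{and}\qquad L(k)/k\to0 .
\end{equation}
By monotonicity of $B$ and continuity of $V$, we have $B(x)\le V(k)$ for $x<k$. If $k<n/2$, we also have $B(x)\ge V(k)$ for $x>k$. The upper bound now follows from Lemma \ref{L:block} with $x=k/2$, because $V(k/2)\le2V(k)$.

For the lower bound fix $\theta\in(0,1/2]$. We apply Lemma \ref{L:lower} with
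\begin{equation*}
g:=\min\{\beta(x_0)+a,\ \beta(2k)\},\qquad x_0:=\theta k,\qquad a:=\theta L(k)/k .
\end{equation*}
Note that $k_g\ge x_0$ and $L(x_0)\sim L(k)$. If $g=\beta(x_0)+a$, the first integral in the lemma is at least $B(x_0)+aL(x_0)$. Otherwise $k<n/2$, and this integral equals $B(2k)\ge V(k)\ge B(x_0)$. In both cases
\begin{equation}\label{E:first}
\int_{np}^nd(x)\frac{\dd x}x\ge\frac12B(x_0)+\frac\theta2V(k).
\end{equation}

Let $d_0(x):=(\beta(x_0)-\beta(x))^+$. We have $d\le d_0+a$ on $(0,2k)$ and $d=0$ elsewhere, so $\int d^2\le2\int d_0^2+4\theta^2V(k)$. As $d_0$ is non-increasing, $d_0(x)L(x)\le B(x_0)$ for $3np\le x\le x_0$. It follows that $d_0(x)\le B(x_0)+A(1/(3p))$ for $x<3np$. There is an absolute constant $C_0$ with $6+\int_3^z(\log y)^{-2}\dd y\le C_0z(\log z)^{-2}$ for $z\ge3$. Therefore
\begin{equation}\label{E:second}
\int d_0^2\le C_0\frac{B(x_0)^2}{V(x_0)}+6\delta_n\le2C_0\theta B(x_0)+6\delta_n,
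\end{equation}
where we used $V(x_0)\ge V(k)/(2\theta)$ and $B(x_0)\le V(k)$. Inserting (\ref{E:first}) and (\ref{E:second}) into Lemma \ref{L:lower} gives
\begin{equation*}
\Delta^*\ge\Big(\frac12-\frac{2C_0\theta}\gamma\Big)B(x_0)+\Big(\frac\theta2-\frac{2\theta^2}\gamma\Big)V(k)-\frac{6\delta_n}\gamma-\frac C{\theta k}.
\end{equation*}
The last term is $o(V(k))$ by (\ref{E:growth}). A small $\theta$, depending only on $\gamma$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:oracle}]
\emph{Step 1: a constant factor.} Let $k=k_p$ and $x:=\max(k/2,K\log n)$. By (\ref{E:growth}), Lemma \ref{L:block} applies, and $V(x)\le2V(k)$. If $x=k/2$, then $B(x)\le V(k)$. Otherwise $B(x)\le CL(x)\le C\sqrt{V(x)\log n}$. Thus
\begin{equation*}
\Delta(\qM)\le C\big(V(k)+\sqrt{V(k)\log n}\big).
\end{equation*}
Theorem \ref{T:order} gives $V(k)\le C\bar\Delta$, so (\ref{E:oracle}) holds for those $n$ with $V(k)\le\log n$.

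We now argue along the remaining $n$. For these, $\Delta^*\ge c\log n$ by Theorem \ref{T:order}, and it suffices to prove
\begin{equation}\label{E:goal}
\Delta(\qM)\le(1+\varepsilon)\Delta^*+C\log n .
\end{equation}
Moreover, $L(k)/\log n>k/L(k)\to\infty$, and hence $L_1/\log n\to\infty$.

\emph{Step 2: a sharp lower bound.} Let $\bar\gamma:=(\psi(\ell)-\psi(H_1))/L_1$. Since $H_1\ge\log n$, we have $\gamma\le\bar\gamma\le\beta(1)\to\gamma$. Put $b(x):=(\beta(x)-\bar\gamma)^+$ and choose $a>0$ such that
\begin{equation*}
w(x):=\frac{(a-b(x))^+}{\gamma L_1},\qquad0<x<n,
\end{equation*}
is a probability density. For fixed $z\in(0,1)$ we have $b\le A(1/z)$ on $(0,zn)$, so $(a-A(1/z))zn\le\gamma L_1=o(n)$. Letting $z\to0$ shows that $a\to0$. Define
\begin{equation*}
J_1:=L_1\int wb,\qquad J_2:=L_1^2\int w^2 .
\end{equation*}
Where $w>0$ we have $a=b+\gamma L_1w$. Hence $aL_1=J_1+\gamma J_2$, and both $J_1$ and $J_2$ are $o(L_1)$.

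We apply Lemma \ref{L:lower} with $g=\bar\gamma+a$. As $\sup w\to0$, the density $w$ is positive somewhere beyond $1$, so $k_g\ge1$. The first integral in the lemma is at least $\int_{H_1}^\ell(g-\psi')=aL_1$. Further, $d=\gamma L_1w$ on $[1,n)$, and $d\le g-\gamma\to0$ on $(0,1)$. We obtain
\begin{equation}\label{E:sharplow}
\Delta^*\ge aL_1-\frac\gamma2J_2-C=J_1+\frac\gamma2J_2-C .
\end{equation}

\emph{Step 3: a matching candidate.} The density $w$ is non-increasing, so it is a mixture of uniform densities. That is, $w(x)=\E[\xi^{-1}\mathbf 1\{x<\xi\}]$ almost everywhere for a random variable $\xi\in(0,n]$. With an independent copy $\xi'$ and the non-decreasing function $\bar b(x):=x^{-1}\int_0^xb$, we have
\begin{equation*}
\int wb=\E\,\bar b(\xi),\qquad\int w^2=\E\frac1{\max(\xi,\xi')},\qquad\E\frac1\xi=w(0+)\le\frac a{\gamma L_1}.
\end{equation*}
Fix $M$, put $\eta:=1/(M+1)$, and let $x_m$ be the $m\eta$-quantile of $\xi$ for $m=1,\dots,M$. The quantile function of $\xi$ is at least $x_m$ on $(m\eta,(m+1)\eta)$ and at most $x_m$ on $((m-1)\eta,m\eta)$. Therefore
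\begin{equation}\label{E:quant}
\frac{L_1}M\sum_m\bar b(x_m)\le\frac{J_1}{1-\eta},\qquad\frac{L_1^2}{M^2}\sum_{m,m'}\frac1{\max(x_m,x_{m'})}\le\frac{J_2}{(1-\eta)^2},
\end{equation}
and $L_1/x_1\le a/(\gamma\eta)\to0$.

Consider the candidate with $i=1$ and $k_m:=\lfloor(1-\eta)x_m\rfloor-1$. By Lemma \ref{L:mean} and the monotonicity of $b$,
\begin{equation*}
\sum_{j=1}^{k_m}(\mu_j-\bar\gamma)\le\sum_{j=1}^{k_m}b\Big(\frac j{1-\eta}\Big)+C\le(1-\eta)\,x_m\bar b(x_m)+C .
\end{equation*}
Write $\bar\mu:=\sum_j\kappa_j\mu_j$. Since $k_m\sim(1-\eta)x_m$ and $\sigma^2=M^{-2}\sum_{m,m'}1/\max(k_m,k_{m'})$, we get from (\ref{E:quant}) that
\begin{equation*}
L_1(\bar\mu-\bar\gamma)\le\frac{1+o(1)}{1-\eta}J_1+o(1),\qquad L_1^2\sigma^2\le\frac{1+o(1)}{(1-\eta)^3}J_2 .
\end{equation*}
In particular $\bar\mu\le\gamma+o(1)$. Applying $2yz\le\zeta y^2+z^2/\zeta$ with a small fixed $\zeta$ to the cross terms in $W$, we find
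\begin{equation*}
W\le\tfrac12(1-\eta)^{-4}J_2+C\log n=o(L_1).
\end{equation*}
Lemma \ref{L:t} now gives $t_\alpha\le L_1+(1+o(1))W$. By (\ref{E:Jensen}) and the definition of $\bar\gamma$,
\begin{equation*}
\Delta(\qM)\le L_1(\bar\mu-\bar\gamma)+(1+o(1))W\bar\mu\le(1-\eta)^{-5}\Big(J_1+\frac\gamma2J_2\Big)+C\log n .
\end{equation*}
Together with (\ref{E:sharplow}) this proves (\ref{E:goal}), once $M$ is so large that $(1-\eta)^{-5}\le1+\varepsilon$. The last statement of the theorem follows because $\Delta(\qM)\ge\Delta^*$ by Theorem \ref{T:valid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:price}]
We iterate the two-point argument of \citet{Lepskii} and \citet{BrownLow}. By Theorem \ref{T:order}, $\bar\Delta>0$ for large $n$ under every $F\in\M_+$. If $F$ has an exact Pareto tail, Lemma \ref{L:block} with $x$ proportional to $n$ gives $\bar\Delta=O(\log^2n/n)$. We are thus done if $\Delta(\tilde q_n)>n^{-1/3}$ infinitely often for one such $F$. So assume that $\Delta(\tilde q_n)\le n^{-1/3}$ eventually for each of them.

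We construct distributions $F_m$ with piecewise linear functions $\psi_m$, starting from $\psi_0(s)=2s$, $s_0=0$ and $n_0=2$. Suppose that $\psi_{m-1}$ has constant slope $g\in[1,2]$ beyond $s_{m-1}$, and let $u:=\psi_{m-1}(s_{m-1})$. For a sample size $n=n_m>n_{m-1}$ put
\begin{equation*}
x:=n^{1/6},\qquad s_m:=\log(n/x),\qquad\tau_m:=\sqrt{\log n/(24x)} .
\end{equation*}
We choose $n$ so large that $\Delta(\tilde q_n)\le n^{-1/3}$ under $F_{m-1}$ and
\begin{equation*}
up\,\mathrm e^{s_{m-1}}\le n^{-1/3},\qquad\tau_m\le2^{-m}/n_{m-1},\qquad s_m>s_{m-1}+3\log(1/p_{n_{m-1}}).
\end{equation*}
Let $\psi_m$ agree with $\psi_{m-1}$ up to $s_m$ and have slope $g(1-\tau_m)$ afterwards. Since $\sum_m\tau_m\le1/2$, all slopes stay in $[1,2]$. The limit $\psi$ therefore defines some $F\in\M_+$.

Let $n=n_m$ and $T:=\log\tilde q_n\ge0$. Validity gives $\E(u-T)^+\le up\,\mathrm e^{s_{m-1}}\le n^{-1/3}$ under both $F_{m-1}$ and $F_m$. Put $\xi:=(\max(T,u)-\psi_{m-1}(\ell))/g$. Under $F_{m-1}$ we have $\E\xi\le2n^{-1/3}$, and $\E\,\mathrm e^{-\xi}\le1$ by validity. Hence the negative part of $\xi$ satisfies
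\begin{equation*}
\E(\xi^-)^2\le2\,\E(\mathrm e^{-\xi}-1+\xi)\le4n^{-1/3}.
\end{equation*}
The likelihood ratio of $F_m^{\otimes n}$ with respect to $F_{m-1}^{\otimes n}$ has second moment
\begin{equation*}
\Big(1+\frac xn\cdot\frac{\tau_m^2}{1-\tau_m^2}\Big)^n\le\exp(2x\tau_m^2)=n^{1/12}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\E\xi^-\le2n^{-1/8}$ under $F_m$, and so $\E(\psi_{m-1}(\ell)-T)^+\le5n^{-1/8}$. This variable is bounded by $2\ell$, and the total variation distance between $F^{\otimes n}$ and $F_m^{\otimes n}$ is at most $n\mathrm e^{-s_{m+1}}\le n^{-2}$. Since $s_m<\ell<s_{m+1}$, we have $\psi(\ell)=\psi_{m-1}(\ell)-g\tau_mL(x)$. Under $F$ and for large $m$ it follows that
\begin{equation*}
\Delta(\tilde q_n)\ge\tau_mL(x)-6n^{-1/8}\ge c\sqrt{V(x)\log n}.
\end{equation*}
On the other hand, $B(x)=0$ and $A(1/(3p))\le2\sum_{l>m}\tau_l\le2/n$. Lemma \ref{L:block} therefore gives $\bar\Delta\le CV(x)\to0$.
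\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
Write $r:=-\rho$, $L:=L^*$ and $a:=A(n/k^*)$. For each fixed $z\in(0,1)$, the inequality in (\ref{E:kstar}) eventually holds at $x=zn$. On each bounded interval it eventually fails. Thus $k^*\to\infty$, $k^*=o(n)$ and $L\to\infty$, and regular variation gives
\begin{equation}\label{E:balance}
k^*a\sim\frac{1+r}r\,\gamma L .
\end{equation}
In particular, $L/k^*\to0$ and $1/k^*=o(a)$.

We apply Lemma \ref{L:lower} with $g=\gamma+a$. By Karamata's theorem, $\int_0^{k^*}A(n/x)x^{-1}\dd x\sim a/r$, so the first integral is $aL(1+o(1))$. By dominated convergence and (\ref{E:balance}),
\begin{equation*}
\frac1{2\gamma}\int d^2\sim\frac{k^*a^2}{2\gamma}\int_0^1(1-z^r)^2\dd z=\frac{k^*a^2r^2}{\gamma(1+r)(1+2r)}\sim\frac r{1+2r}\,aL .
\end{equation*}
Hence $\Delta^*\ge(1+o(1))\,aL\,(1+r)/(1+2r)$. Also $\delta_n\le a^2=o(aL)$.

For the upper bound we allow any sequences $k\sim k^*$ and $r_n\to r$. Take the linear bound with $i=\lceil k/L(k)\rceil$ and $\kappa_j$ proportional to $(1-(j/k)^{r_n})^+$. Then $i=o(k)$ and $L_i\sim L$. Riemann sums give $\max_j\kappa_j=O(1/k)$ and $\sigma^2\sim2(1+r)/((1+2r)k)$. Since $1/i=o(L^2/k)$, Lemma \ref{L:t} and (\ref{E:balance}) yield
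\begin{equation*}
\gamma(t-L_i)\le(1+o(1))\frac{\gamma L^2\sigma^2}2\sim\frac r{1+2r}\,aL .
\end{equation*}
By Lemma \ref{L:mean}, $\mu_j-\gamma\le A((1-\eta)n/j)+C\mathrm e^{-cj}$ for $j\le k$. The exponential terms contribute $O(1/k)=o(a)$ to the weighted sum. Letting first $n\to\infty$ and then $\eta\to0$, we obtain
\begin{equation*}
\sum_j\kappa_j(\mu_j-\gamma)\le(1+o(1))\,a\,\frac{1+r}r\int_0^1(1-z^r)z^r\dd z=(1+o(1))\frac a{1+2r}.
\end{equation*}
Finally, $\psi(\ell)\ge\psi(H_i)+\gamma L_i$. By (\ref{E:Jensen}) the excess is at most
\begin{equation*}
\gamma(t-L_i)+t\sum_j\kappa_j(\mu_j-\gamma)\le(1+o(1))\frac{1+r}{1+2r}\,aL .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Hall}]
Write $A(t)\sim c_At^{-r}$. We estimate $A$ from the first $N:=\lceil n/\log n\rceil$ observations at two widely separated thresholds, following the idea of \citet{HallWelsh} and \citet{DreesK}. Let $\tilde\gamma(t)$ be the Hill estimator of this pilot sample with $\lfloor N/t\rfloor$ order statistics, and let $D(t):=\tilde\gamma(t/2)-\tilde\gamma(t)$. Put
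\begin{gather*}
t_0:=\log n,\qquad r_0:=-\frac{\log D(t_0)}{\log t_0},\qquad t_1:=N^{1/(3+3r_0)},\\
\hat r:=\frac{\log(D(t_0)/D(t_1))}{\log(t_1/t_0)},\qquad\hat A(t):=\frac{1+\hat r}{2^{\hat r}-1}\,D(t_0)\Big(\frac t{t_0}\Big)^{-\hat r}.
\end{gather*}
Define $\hat k$ by (\ref{E:kstar}) with $\hat A$, $-\hat r$ and $\tilde\gamma(t_0)$ in place of $A$, $\rho$ and $\gamma$.

From the other $n':=n-N$ observations we compute two linear bounds. The first, $q_1$, is the bound from the preceding proof with $k=\hat k$, $r_n=\hat r$ and level $p(1-1/n)$. We set $q_1:=\infty$ if one of the estimates is undefined, $\hat r\le0$ or $\hat k>n'/4$. The second, $q_2$, has anchor $1$, equal weights on $j\le n'/4$ and level $p/n$. Let $\tilde q_n:=\min(q_1,q_2)$. If $N+n'/4\le n/2$, it is at least the median of the full sample. For the finitely many other $n$ we use $\qM$ instead. Theorem \ref{T:valid}, applied conditionally on the pilot sample, and a union bound show that $\tilde q_n$ is valid.

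We claim that, outside an event of probability $O(n^{-3})$,
\begin{equation}\label{E:pilot}
\tilde\gamma(t)=\gamma+(1+o(1))\frac{c_At^{-r}}{1+r}\qquad\text{uniformly for } t_0/2\le t\le N^{1/(2+2r)},
\end{equation}
with a deterministic bound on the $o(1)$ term. Let $j=\lfloor N/t\rfloor$, and let $S_{j+1}$ refer to the pilot sample. Given $S_{j+1}=s\ge1$, the estimator $\tilde\gamma(t)$ is a mean of $j$ independent copies of $\psi(s+E)-\psi(s)\in[0,\psi'(1)E]$, with $E$ standard exponential. Its conditional expectation is $\gamma+\int_0^\infty A(\mathrm e^{s+z})\mathrm e^{-z}\dd z$. By Bernstein's inequality, the deviation from this expectation and the distance $|S_{j+1}-\log(N/j)|$ are both at most $\log n/\sqrt j$, except with probability $C\exp(-c\log^2n)$. In the stated range $\sqrt j\,t^{-r}\ge cN^{1/(4+4r)}$, so a union bound over $j$ proves (\ref{E:pilot}).

On the event where (\ref{E:pilot}) holds, $r_0\to r$, so $t_1/2$ and $t_1$ lie in the stated range. It follows that $\hat r=r+o(1/\log n)$, and $\hat A(t)\sim c_At^{-r}$ uniformly on $[1,n]$. Hence both $x=\hat k$ and $x=k^*$ satisfy $c_Ax^{1+r}n^{-r}/L(x)\to\gamma(1+r)/r$. As $\sqrt x/L(x)$ is increasing for $x\ge8$, this forces $\hat k\sim k^*$.

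Replacing $(n,p)$ by $(n',p(1-1/n))$ changes $k^*$, $L^*$ and $A(n/k^*)$ only by factors tending to one. The upper bound in the preceding proof holds for all sequences $k\sim k^*$ and $r_n\to r$. The conditional excess of $q_1$ is therefore at most $(1+o(1))\Delta^*+O(1/n)$, uniformly on this event. The term $O(1/n)$ comes from the change of level. By Lemmas \ref{L:mean} and \ref{L:t}, $\E\log q_2\le Cn$. Since $q_2$ is independent of the pilot sample, the complementary event contributes at most $O(n^{-2})$. Both error terms are negligible, because $\Delta^*\asymp(L^*)^2/k^*$ and $k^*=o(n)$.
\end{proof}

\end{document}
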